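# Accelerating Gaussian Process Bandit Optimization with Lazy Evaluation: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does lazy evaluation work? To make $T$ greedy decisions among $n$ candidates, Minoux's rule keeps outdated scores as upper bounds and recomputes only those that reach the top. It is standard in submodular maximization, and Desautels, Krause and Burdick carried it over to Gaussian process (GP) bandits. It often saves orders of magnitude, yet in the worst case it needs $\Theta(nT)$ evaluations. We prove that if each candidate has a small independent random offset, then $O(n\log T)$ evaluations suffice in expectation, plus $T^2/2$ if decisions may repeat. This holds for every submodular function with bounded gains, and for every bounded kernel and feedback schedule. For uniform offsets, no algorithm finds the greedy solution with asymptotically fewer queries. We also give matching bounds for all log-concave offsets. We then break the $nT^2$ running time of exact GP optimization in this model. The decisions of GP-UCB can be computed in time $nT^{1.68+o(1)}$, up to logarithms, and greedy pivoted Cholesky runs in nearly matrix multiplication time.

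## 1. Introduction

Screening molecules, placing sensors and summarizing data all rely on the same loop: score every candidate, select the best one, and update the scores. When there are many candidates, the updates dominate the cost.

Minoux (1978) observed that if scores can only fall, most updates can be skipped without changing any decision. Desautels et al. (2012) observed that it suffices for the expensive part of the score to fall. In their algorithm GP-BUCB, that part is the posterior standard deviation, while the posterior mean moves freely. They reported large speedups. Worst-case analysis cannot explain these: if all candidates are tied and fall together, each is recomputed in every round.

This paper shows that such instances are fragile. An adversary picks the instance, and each candidate then receives one random offset, drawn once. In GP optimization, this perturbs the prior mean. The algorithm is unchanged. We prove that a candidate is evaluated only logarithmically often, in expectation, before it is first selected, however the means move. We determine the exact order of the cost and show that lazy greedy selection is optimal among all algorithms with a value oracle. Finally, we extend laziness to matrix updates and to posterior means. This gives polynomially faster algorithms that still make exactly the decisions of GP-BUCB.

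**Related Work** GP-BUCB builds on the analysis of GP-UCB by Srinivas et al. (2010). Later theory has concentrated on regret; see Takeno & Iwazaki (2026) for a recent account. Lazy evaluation is widely used (Leskovec et al., 2007; Golovin & Krause, 2011), but apart from bounds that exploit integer scores, we know of no general guarantee that it helps. Near-linear query bounds are known for modified rules that give up the greedy choice (Badanidiyuru & Vondrák, 2014; Mirzasoleiman et al., 2015). Sparse GP methods (Calandriello et al., 2020) also change the decisions, and they need a small effective dimension.

For exact selection from a large set, the best running time we know of is $O(nT^2)$, by incremental Cholesky updates (Chen et al., 2018). Hemmi et al. (2022) combine these with laziness and retain that worst case. Delayed updates of the full covariance matrix, in the style of Sankowski (2004), are subcubic when $n\approx T$, but give no gain once $n\ge T^2$.

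We borrow several ideas. Smoothed analysis is due to Spielman & Teng (2004). The bounded-density model, and conditioning on all coefficients but one, follow Beier & Vöcking (2006). That unselected candidates do not affect a greedy run is used by Barbosa et al. (2015), among others. Armstrong & Damle (2025) compute exact QR pivots from a working set of promising columns; our Algorithm 1 nests such sets. Our mean estimates use the sampling scheme of Clarkson et al. (2012), refined on demand as in Bagaria et al. (2021).

## 2. Problem Statement and Background

We make decisions $x_1,\dots,x_T$ from a set $D$ of $n>T\ge2$ candidates. Either all candidates remain eligible throughout, or repeats are forbidden. In round $t$ we select the eligible maximizer of

$$U_t(x)=\xi_x+a_t(x)+\lambda_t\,g_t(x),\tag{1}$$

breaking ties by a fixed order. We write $v_t=U_t(x_t)$. The term $g_t$ is the expensive one, and $\xi_x$ is the *offset* of $x$. We make two assumptions.

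* **(A1)** $\lambda_t\in[0,1]$, and $g_t(x)$ is nonincreasing in $t$ with total decrease at most $G$.
* **(A2)** $a_t,\lambda_t,g_t$ depend only on the earlier decisions, the offsets of those decisions, and a random seed independent of all offsets.

Offsets are *$\phi$-smooth* if they are independent with densities at most $\phi$. Uniform offsets on $[0,1/\phi]$ are an example.

**The Problem: The Cost of Laziness** The *lazy rule* evaluates every $g_1(x)$ in round 1. In later rounds it forms *stored scores* by inserting the last evaluated value of $g$ into (1). It repeatedly takes the eligible candidate with the largest stored score. If that candidate has been evaluated in this round, it is selected. Otherwise it is evaluated.

By (A1), stored scores are upper bounds, so the decisions are exact. In a round $t\ge2$, an eligible candidate is evaluated if its stored score exceeds $v_t$, and only if its stored score is at least $v_t$. We wish to bound the total number $N$ of evaluations.

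**Greedy Submodular Maximization** Let $F$ be submodular with marginal gains in $[0,G]$. Greedy maximization of $F(S)+\sum_{x\in S}\xi_x$ has the form (1), with $a_t=0$, $\lambda_t=1$, and $g_t(x)$ the gain of $x$ under $F$. Here the lazy rule is Minoux's algorithm.

**The GP-BUCB Approach** Take a prior mean $\mu_0$, a kernel with $k(x,x)\le1$, and a noise variance $\sigma_n^2$. Let $X_t=(x_1,\dots,x_t)$, and let $L_t$ be the lower Cholesky factor of $k(X_t,X_t)+\sigma_n^2I$. Define the *row* $\ell_t(x)=L_t^{-1}k(X_t,x)$ and the *innovations* $z_{1:t}=L_t^{-1}(y_{1:t}-\mu_0(X_t))$. The posterior mean and covariance are

$$\mu_t(x)=\mu_0(x)+\langle\ell_t(x),z_{1:t}\rangle,\qquad k_t(x,x')=k(x,x')-\langle\ell_t(x),\ell_t(x')\rangle.$$

We set $\sigma_t^2(x)=k_t(x,x)$ and note that $\|\ell_t(x)\|\le1$.

Feedback is available up to round $\mathrm{fb}[t]\le t-1$, for a fixed nondecreasing map fb. GP-BUCB maximizes

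$$U_t(x)=\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_{t-1}(x),\qquad \beta_t\le\beta .$$

GP-UCB is the case $\mathrm{fb}[t]=t-1$. If $\mu_0=\bar\mu+\xi$ for a fixed function $\bar\mu$, the score has the form (1), with $g_t=\sqrt\beta\,\sigma_{t-1}$ and $G=\sqrt\beta$. Assumption (A2) holds both when the payoff $f$ is fixed and when $f\sim\mathcal{GP}(\mu_0,k)$.

## 3. The Blocked Lazy Algorithm

Few evaluations do not by themselves give a running time below $nT^2$, since a single variance can cost $T^2$ operations. The remedy is to update many rows together.

Let $P=(x_{s+1},\dots,x_t)$. The last $t-s$ rows of $L_t$ form a matrix $[A\ \ R]$, where $A$ has rows $\ell_s(x_i)$ and $RR^\top=k_s(P,P)+\sigma_n^2I$. The row $\ell_t(x)$ consists of $\ell_s(x)$ followed by

$$R^{-1}k_s(P,x),\qquad\text{where } k_s(P,x)=k(P,x)-A\ell_s(x).\tag{2}$$

For a set of candidates, (2) is a matrix product. However, we must find $P$ before we can use it.

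Algorithm 1 does this within a *batch*, that is, a run of rounds in which $\mathrm{fb}[t]$ and $\beta_t$ are constant. Scores only fall within a batch. The *key* of a candidate is its score together with its tie-breaking rank, or $-\infty$ if it is ineligible. At the start of each batch, we update all means and call $\mathrm{Select}(D,-\infty)$.

> **Algorithm 1** $\mathrm{Select}(C,\theta)$
>
> **Input:** a set $C$ with current rows, and an upper bound $\theta$ on all keys outside $C$.
>
> **While** the batch is unfinished and some key in $C$ exceeds $\theta$:
>
> 1. If $|C|=1$, select its element and update its row.
> 2. Otherwise, let $C'$ hold the $\lceil|C|/2\rceil$ largest keys in $C$. Let $\theta'$ be the maximum of $\theta$ and the keys in $C\setminus C'$. Call $\mathrm{Select}(C',\theta')$, then update the rows of $C\setminus C'$ together by (2).

**Lazy Mean Calculation** When feedback arrives in every round, even the means cost $nT^2$ in total, and they are not monotone. We handle them by being lazy about precision.

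Cut time into *epochs* of $b$ rounds. At the start of an epoch, after $s$ decisions, compute $\ell_s(x)$ and $k_s(X_s,x)$ for all $x$. A candidate is *tracked* if its row and score are kept exact. Each epoch begins by tracking just the members of $X_s$. For the other candidates we use

$$\widehat U_t(x)=\mu_{\mathrm{fb}[t]}(x)+\beta_t^{1/2}\sigma_s(x)\ \ge\ U_t(x).$$

If $\mathrm{fb}[t]\le s$, the stored rows give the mean, and we set $w=0$. Otherwise, apply (2) with $P=(x_{s+1},\dots,x_{\mathrm{fb}[t]})$. With $\alpha=R^{-\top}z_{s+1:\mathrm{fb}[t]}$ and $w=A^\top\alpha$,

$$\mu_{\mathrm{fb}[t]}(x)=\mu_s(x)+k(x,P)\alpha-\langle\ell_s(x),w\rangle.\tag{3}$$

Only the last term is expensive. If an index $i$ is drawn with probability $w_i^2/\|w\|^2$, then $\|w\|^2\ell_s(x)_i/w_i$ estimates that term without bias. At *level* $j$, we take the median of $O(\log(nT/\delta))$ averages of $4^j$ fresh samples, where $\delta$ is the allowed failure probability. The level-$j$ *bound* is the resulting estimate of $\widehat U_t(x)$ plus $\epsilon_j=2^{1-j}\|w\|$. At the top level $J=\lceil\log_4T\rceil$, the bound is $\widehat U_t(x)$ itself. The bound of a tracked candidate is its score.

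In each round, all untracked candidates start at level 0. We repeatedly take the eligible candidate with the largest bound. If it is tracked, we select it. If it is at level $J$, we track it for the rest of the epoch. Otherwise we raise its level.

## 4. Complexity Bounds

Call an evaluation of $x$ in round $t\ge2$ *futile* if $x$ is not selected in any of rounds $1,\dots,t$. Let $N_x$ count these. Every other evaluation occurs in round 1, concerns the current winner, or concerns an earlier winner. Hence

$$N\le n+T+N^{\rm rep}+\sum_xN_x,\tag{4}$$

where $N^{\rm rep}=T^2/2$ if repeats are allowed and $N^{\rm rep}=0$ otherwise. All proofs are in the appendix.

**Controlling Near-Ties** Fix $x$. Its *reference run* uses the same seed and offsets, but may not select $x$. By (A2), this run does not depend on $\xi_x$. Along it, write $g_t=g_t(x)$ and define

$$m_t=\min_{s\le t}\{v_s-a_s(x)-\lambda_sg_s\},\qquad \Delta_t=m_t-\xi_x.$$

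The *margin* $\Delta_t$ is the closest that $x$ has come to winning. By induction on $t$, if $x$ is not selected in rounds $1,\dots,t$, then the two runs agree through round $t$ and $\Delta_t\ge0$. The gap to the current winner may oscillate arbitrarily, but the margin is monotone. This gives our key technical result.

**Lemma 1.** *With $\epsilon=G/T$,*

$$N_x\le\Big[1+\log\frac{G}{\max\{\Delta_T,\epsilon\}}\Big]_+ +\sum_{t<T}\frac{g_t-g_{t+1}}{\Delta_t}\mathbf 1\{\epsilon\le\Delta_t\le G\}+\sum_{t\le T}\mathbf 1\{0\le\Delta_t<\epsilon\}.$$

The evaluation times depend on $\xi_x$ in a complicated way, but they do not appear on the right-hand side. We can therefore integrate over $\xi_x$.

**Evaluation Bounds** Our main result needs no structure beyond (A1) and (A2).

**Theorem 1.** *For $\phi$-smooth offsets,*

$$\mathbb E N\le n(1+\phi G)(1+\log T)+n+T+N^{\rm rep}.$$

For GP-BUCB, this bound does not involve the information gain, the noise level or the batch size.

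**Better Bounds Through Log-Concavity** At most $T$ candidates are selected. If the offsets have a tail, then a candidate that often nearly wins must sometimes win. So few candidates can be near the top.

Let the offsets be i.i.d. with a log-concave density, and define $q(p)$ by $\Pr\{\xi>q(p)\}=p$. Set

$$\psi(u)=\min\{T,G/u\}\,\mathbf 1\{u\ge0\},\qquad c(p)=\mathbb E\,\psi(q(p)-\xi),\qquad W=n\,c(T/n).$$

**Lemma 2.** *The function $c$ is concave on $(0,1)$.*

**Theorem 2.** *Let $n\ge2T$. For i.i.d. log-concave offsets, every instance satisfies*

$$\mathbb EN\le 6W+n+T(2+\log T)+N^{\rm rep}.$$

*Conversely, $\mathbb EN\ge\max\{n,W/192\}$ on some monotone submodular instance, and on some GP-BUCB instance without repeats.*

Without repeats, the smoothed complexity is thus $\Theta(n+W)$ once $n\ge T\log T$. Table 1 lists examples. In its range, Gaussian offsets of any fixed relative size make the cost linear in $n$.

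*Table 1. Order of $W$, for $T\ge5$, $n\ge T\log^2T$ and $\kappa=G/\rho\in[1,\sqrt T]$.*

| Offset distribution | $W$, up to absolute constants |
|---|---|
| Uniform on $[0,\rho]$ | $\kappa\,n\log T$ |
| Gaussian, standard deviation $\rho$ | $\kappa\,n/\sqrt{\log(n/T)}$ |
| Exponential, mean $\rho$ | $\kappa\,n/\log(n/T)$ |

**Optimality** An algorithm might hope to do better by querying arbitrary sets, for example to test many candidates at once. It cannot improve the order of Theorem 1.

**Theorem 3.** *Let $T$ be sufficiently large, $n\ge4T^2$ even, and $1\le\phi\le\sqrt T$. Consider an algorithm that is given the offsets and a value oracle for $F$. Suppose it returns the greedy set with probability at least $2/3$, for all offsets and all monotone submodular $F$ with gains at most 6. Then for one such $F$, with independent uniform offsets on $[0,1/\phi]$, it makes $\Omega(n\phi\log T)$ queries in expectation.*

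**Running Time Bounds** We count exact arithmetic operations, including square roots and kernel evaluations. We use two results of Vassilevska Williams et al. (2024):

* Square matrices of order $m$ can be multiplied in $O(m^\omega)$ operations, where we fix $\omega=2.38$.
* A matrix product with dimensions $m,m,b$, in any order, takes $m^{2+o(1)}$ operations if $b\le m^{0.32}$.

Our first bound is deterministic. It converts any saving in evaluations into a saving in time.

**Theorem 4.** *On every input with $M$ batches, Algorithm 1 makes exactly the decisions of GP-BUCB, using*

$$O\big(nT^{\omega-1}(M+N/n)^{3-\omega}\big)$$

*operations. Here $N$ is the number of evaluations of the lazy rule on that input.*

By Jensen's inequality, we may substitute the bounds on $\mathbb EN$. For example, take batches of size $B$, with $n\ge TB$ and $\phi\sqrt\beta\le T/B$. The expected time is then $\tilde O(nT^2/B^{0.62})$, where $\tilde O$ hides logarithms.

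Our second bound covers every feedback map, including sequential GP-UCB.

**Theorem 5.** *Let the offsets be $\phi$-smooth, let $f\sim\mathcal{GP}(\mu_0,k)$, and let the noise be i.i.d. $\mathcal N(0,\sigma_n^2)$ with $\sigma_n>0$. Fix $\delta\in(0,1)$ and $1\le b\le T^{0.32}$. With probability at least $1-\delta$, lazy mean calculation makes exactly the decisions of GP-BUCB. Its expected number of operations is at most*

$$nT^{o(1)}\log(n/\delta)\Big(\frac{T^2}{b}+(1+\phi\sqrt\beta)\,Tb+\frac{\phi}{\sigma_n}T^{3/2}b^{1/2}\Big).$$

If $\phi$, $\beta$ and $1/\sigma_n$ are at most $T^{o(1)}$, then $b=\lfloor T^{0.32}\rfloor$ gives $nT^{1.68+o(1)}\log(n/\delta)$ for every kernel. With a smaller $b$, a polynomial saving over $nT^2$ remains for offsets as small as $T^{-1/2+\eta}$, for any fixed $\eta>0$.

## 5. Applications

When the entire score is monotone, the randomness need not be an additive offset. It can lie in the candidates themselves.

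Let the candidates $Z_1,\dots,Z_n$ be independent random objects. Let $U(x\mid S)\ge0$ be a fixed score that does not increase as the selected set $S$ grows. Run the lazy rule without repeats, stopping early if all stored scores vanish.

**Theorem 6.** *Suppose $\Pr\{U(Z_i\mid S)\in I\}\le\phi|I|$ for every $i$, every fixed $S$ with $|S|<T$, and every interval $I\subset(0,\infty)$. With $G=\mathbb E\max_iU(Z_i\mid\emptyset)$,*

$$\mathbb EN\le n\phi G\,(3\lceil\log_2T\rceil+1)+2n+T.$$

The proof of Theorem 4 applies unchanged when $\sigma_n=0$, provided the top-level $\theta$ is a nonnegative stopping tolerance. Together with Theorem 6, it accelerates two classical factorizations.

**Pivoted Cholesky** Noise-free uncertainty sampling is Cholesky factorization with the largest remaining diagonal entry as pivot. Take any positive semidefinite matrix with diagonal at most 1. Scale row and column $x$ by independent factors $r_x$, uniform on $[1,1+\rho]$, where $\rho\le1$. Stop after $T$ pivots, or when all remaining diagonal entries are at most $\theta^2\in(0,1)$.

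Let $\sigma(x\mid S)$ be the conditional standard deviation under the unscaled matrix. Theorem 6 applies to $U=[\log(r_x\sigma(x\mid S)/\theta)]_+$, with $\phi=2/\rho$ and $G\le\log(2/\theta)$. The exact pivots of the scaled matrix therefore take expected time $\tilde O(nT^{\omega-1}\rho^{\omega-3})$. For fixed $\rho$, a full factorization to tolerance $\theta$ takes time $\tilde O(n^\omega)$.

**Column-Pivoted QR** The rule of Businger & Golub (1965) selects the column farthest from the span of the earlier ones. Take any $d\times n$ matrix with columns of norm at most 1. Add independent $\mathcal N(0,\rho^2/d)$ noise to its entries, where $\rho\le1$, and let $T=d$.

The distance of a column to a fixed proper subspace is $\rho/\sqrt d$ times a noncentral chi variable. That variable is a Poisson mixture of central chi variables, whose densities are at most 1. Thus $\phi=\sqrt d/\rho$, and $G\le2+\rho\sqrt{2\log n/d}$. The block $k(P,C)$ of inner products costs no more than the update (2). The exact pivots therefore take expected time

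$$\tilde O\big(nd^{(\omega+1)/2}\rho^{\omega-3}\big)=\tilde O\big(nd^{1.69}/\rho^{0.62}\big),$$

compared with $O(nd^2)$ for the classical algorithm.

## 6. Conclusions

We have shown that one random offset per candidate makes lazy evaluation provably efficient, even when most of the score moves arbitrarily. The resulting bounds are tight without repeats, and they lead to exact GP optimization in time polynomially below $nT^2$.

The guarantees concern perturbed instances. Some such assumption is needed for the evaluation counts, since the instances in Theorem 2 have $N=\Theta(nT)$ when all offsets vanish. Our running times are asymptotic and assume exact arithmetic; we have not tested them experimentally. The right cost of repeated decisions and the best exponent in Theorem 5 remain open.

## Appendix: Proofs

**Proof of Lemma 1.** The last sum covers futile evaluations with $\Delta_t<\epsilon$. Let the others occur in rounds $t_1<\dots<t_r$. We may assume $r\ge1$, and we put $t_0=1$. Since the margin is nonincreasing, $t_0,\dots,t_r$ are consecutive evaluations of $x$.

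The stored score in round $t_i$ is at least $v_{t_i}$, so

$$g_{t_{i-1}}-g_{t_i}\ \ge\ v_{t_i}-U_{t_i}(x)\ \ge\ \Delta_{t_i}.$$

In particular $\Delta_{t_1}\le G$, so $\epsilon\le\Delta_t\le G$ for $t_1\le t\le t_r$. For $i\ge2$, the inequality $1\le u+\log(1/u)$ gives

$$1\le\frac{\Delta_{t_i}}{\Delta_{t_{i-1}}}+\log\frac{\Delta_{t_{i-1}}}{\Delta_{t_i}}\le\sum_{t=t_{i-1}}^{t_i-1}\frac{g_t-g_{t+1}}{\Delta_t}+\log\frac{\Delta_{t_{i-1}}}{\Delta_{t_i}}.$$

Sum over $i=2,\dots,r$. The logarithms telescope to $\log(\Delta_{t_1}/\Delta_{t_r})\le\log(G/\max\{\Delta_T,\epsilon\})$. Adding 1 for round $t_1$ proves the claim. ∎

**Proof of Theorem 1.** Condition on the seed and on all offsets except $\xi_x$. This fixes every $g_t$ and $m_t$, so each $\Delta_t$ has density at most $\phi$. The three terms in Lemma 1 then have expectations at most

$$1+\log T,\qquad G\int_\epsilon^G\frac{\phi}{u}\,du=\phi G\log T,\qquad T\phi\epsilon=\phi G.$$

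Sum over $x$ and use (4). ∎

**Proof of Lemma 2.** Let $h$ be the density and $Q(u)=\Pr\{\xi>u\}$. Integrating over the level sets of $\psi$,

$$c(p)=\int_0^T\big[Q(q(p)-G/u)-p\big]\,du .$$

For $a>0$, the derivative of $Q(q(p)-a)$ in $p$ is $h(q-a)/h(q)$, where $q=q(p)$. By log-concavity this ratio is nondecreasing in $q$, hence nonincreasing in $p$. So each integrand is concave. ∎

**Proof of Theorem 2.** Extend $c$ continuously to $[0,1]$, and put $p=T/n\le1/2$.

*Upper bound.* If $\Delta_T\ge0$, the first term in Lemma 1 is at most $\psi(\Delta_T)$, because $1+\log u\le u$. The other two terms are at most $\sum_t\frac{g_t-g_{t+1}}G\psi(\Delta_t)$ and $\frac1T\sum_t\psi(\Delta_t)$. Therefore

$$N_x\le(1+\log T)\mathbf 1\{\Delta_T<0\}+3\sum_t\pi_{x,t}\,\psi(\Delta_t),$$

for a probability vector $\pi_x$ determined by the reference run. A candidate with $\Delta_T<0$ is selected, so there are at most $T$ of them.

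Put $p_{x,t}=Q(m_t)$. Then $p_{x,t}\le p_{x,T}$ and $\sum_x\mathbb Ep_{x,T}\le T$. Given the reference run, $\psi(\Delta_t)$ has expectation at most $c(p_{x,t})$, with equality when $0<p_{x,t}<1$. Jensen's inequality now gives

$$\sum_x\mathbb E\sum_t\pi_{x,t}\,c(p_{x,t})\le n\,c(\bar p)\quad\text{for some }\bar p\le p.$$

Concavity and $c(1)\ge0$ imply $c(\bar p)\le c(p)/(1-p)\le2c(p)$. Apply (4).

*Lower bound.* We use instances in which $\lambda_t=1$, the terms $a_t$ and $g_t$ are common to all candidates, and $g_t-g_{t+1}\ge\eta:=G/(6T)$. One is the submodular function with gains $G(1-|S|/T)_+$. Another is GP-BUCB with $\bar\mu=0$, $k\equiv1$, $\sigma_n^2=T$ and $\beta_t=G^2$, for which $\sigma_t=(1+t/T)^{-1/2}$.

Candidates are selected in order of their offsets, $\xi_{(1)}>\xi_{(2)}>\cdots$. For $t<j$, the candidate of rank $j$ trails the winner by $d_t=\xi_{(t)}-\xi_{(j)}$, which decreases in $t$.

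Split rounds $1,\dots,\min\{T,j-1\}$ into segments, each starting with an evaluation of this candidate and containing no other. In a segment $s,\dots,s'$ with $s'>s$, there is no evaluation in round $s'$, so $(s'-s)\eta\le d_{s'}$. Hence $\sum_t\min\{1,\eta/d_t\}\le2$ over each segment. Since $\min\{1,\eta/u\}\ge\psi(u)/(6T)$,

$$N\ge\frac1{12T}\sum_{t\le T}\sum_{j>t}\psi(\xi_{(t)}-\xi_{(j)}).$$

Condition on $P_t=Q(\xi_{(t)})\sim\mathrm{Beta}(t,n+1-t)$. The $n-t$ smaller offsets are then distributed as independent draws conditioned to lie below $\xi_{(t)}$. The inner sum has conditional expectation

$$\frac{(n-t)\,c(P_t)}{1-P_t}\ \ge\ \frac n2\,c(p)\min\{1,P_t/p\},$$

because $c$ is concave and nonnegative. For $Y=P_t/p$, the Beta moments give $\mathbb EY\ge t/(2T)$ and $\mathbb EY^2\le2\,\mathbb EY$. Hence

$$\mathbb E\min\{1,Y\}\ge\mathbb E[Y-Y^2/4]\ge t/(4T).$$

Summing over $t$ gives $\mathbb EN\ge W/192$. Round 1 alone gives $N\ge n$. ∎

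**Derivation of Table 1.** Write $u=(q(p)-\xi)/\rho$, so that $c(p)=\mathbb E[\min\{T,\kappa/u\};u\ge0]$. Put $\Lambda=\log(n/T)$, and note that $p\log T\le e^{-\Lambda/2}$.

* *Uniform.* Direct integration gives $c(p)=\kappa(1+\log(T(1-p)/\kappa))$.
* *Exponential.* On $[0,\Lambda]$, the density of $u$ is $pe^u$. The ranges $u\le1$, $1\le u\le\Lambda/2$ and $u\ge\Lambda/2$ contribute $O(\kappa p\log T)$, $O(\kappa e^{-\Lambda/2})$ and $\Theta(\kappa/\Lambda)$.
* *Gaussian.* Let $a=1+q(p)/\rho=\Theta(\sqrt\Lambda)$. On $[0,1/a]$ the density of $u$ is $O(pa)$, which contributes $O(\kappa pa\log T)$. The range $[1/a,a/2]$ contributes at most $\kappa a\Pr\{\xi/\rho\ge a/2-1\}$. Both are $O(\kappa/a)$. The range $u\ge a/2$ contributes $\Theta(\kappa/a)$.

**Proof of Theorem 3.** Split $D$ into halves $D_1$ and $D_2$. Let $H(0)=0$ and $H(i+1)-H(i)=(2-i/T)_+$. Let $V(0)=0$, $V(1)=2$, and $V(i)=3$ for $i\ge2$. Define the monotone submodular function

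$$F(S)=H(|S|)+(2+1/T)\,|S\cap D_1|+V(|S\cap D_2|).$$

The number of offsets in $D_1$ above $1/\phi-1/T$ is binomial with mean at least $2T$. With probability at least $1/2$, it is at least $T$. Assume this event, which is independent of the offsets in $D_2$. Greedy then selects only from $D_1$. In every round, a candidate $x\in D_2$ trails the winner by at most $d_x=1/T+1/\phi-\xi_x$.

Put $r=\lfloor Td_x\rfloor+1$. Consider a tent $\tau(i)=(r-|i-i_0|)_+/T$ whose integer support lies in $\{0,\dots,T-1\}$. Its height lies in $(d_x,1]$. Define

$$F'(S)=F(S)+\mathbf 1\{S\cap D_2=\{x\}\}\,\tau(|S\cap D_1|).$$

The gains of $F'$ lie in $[0,6]$. To check submodularity, consider the second difference at $S$ in two new elements.

* Suppose at least one of them lies in $D_1$. The added term contributes at most $1/T$, and contributes nothing unless $|S|\le T$. In that range, $H$ contributes $-1/T$.
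* Suppose both lie in $D_2$. The added term contributes at most 1, and its contribution is positive only if $S\cap D_2=\{x\}$. In that case, $V$ contributes $V(3)-2V(2)+V(1)=-1$.

So $F'$ is admissible. Under $F'$, greedy selects $x$ by round $i_0+1$, so the correct answer changes. On input $F$, the algorithm must therefore query a set where $F'\ne F$ with probability at least $1/3$.

Since $2r-1\le3Td_x$, each $x$ admits at least $\lfloor1/(3d_x)\rfloor$ tents with disjoint supports. Over all $x$, these modifications alter pairwise disjoint families of sets. Finally,

$$\mathbb E[1/d_x]=\phi\log(1+T/\phi)\ge\tfrac12\phi\log T.$$

The expected number of queries is thus at least $\frac12\cdot\frac13\cdot\frac n2\big(\frac16\phi\log T-1\big)$. ∎

**Proof of Theorem 4.** Keys only fall within a batch, so $\theta$ remains an upper bound on all keys outside $C$. Each selected candidate is therefore the true maximizer. By induction on $|C|$, every call makes at least one decision and returns with current rows.

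*Counting calls.* Calls at depth $j$ have $n_j=\lceil n/2^j\rceil$ candidates. Let $M_j$ be their number, so $M_0=M$.

Consider a call $\mathrm{Select}(C',\theta')$ that makes decisions $s,\dots,t-1$ and is not the last call made by its parent. Round $t$ lies in the same batch. Also $\theta'>\theta$, since otherwise the parent would stop when the call returns. So $\theta'$ is the largest key in $C\setminus C'$, and every member of $C'$ has key above $\theta'$ in round $s$. In round $t$, every key in $D$ is at most $\theta'$.

It follows that the lazy rule evaluates each $x\in C'$ in some round of $[s,t]$. Otherwise $x$ would still be eligible in round $t$, with a stored key above that of the winner. At a fixed depth, each round lies in at most two such intervals. Hence $M_j\le M_{j-1}+2N/n_j$, and so

$$M_j\le M+2^{j+2}N/n.$$

*Counting operations.* After a depth-$j$ call makes $p$ decisions, its parent updates at most $n_j$ rows. Using square blocks of order $\min\{n_j,p\}$, the product and the triangular solve in (2) cost

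$$O\big(n_jTp\,\min\{n_j,p\}^{\omega-3}\big).$$

This also covers finding $C'$ by linear-time median selection. At each depth, the values of $p$ sum to at most $T$.

By Hölder's inequality, the depth-$j$ calls with $p\le n_j$ cost

$$O\big(n_jT\cdot T^{\omega-2}M_j^{3-\omega}\big)=O\big(2^{-j(\omega-2)}\,nT^{\omega-1}(M+N/n)^{3-\omega}\big),$$

which sums geometrically over $j$. Calls with $p>n_j$ occur only when $n_j<T$. They cost $O(T^2n_j^{\omega-2})$ per depth, hence $O(T^\omega)$ in total. Step 1, the innovations and the means cost $O(nT)$ altogether. Since $n>T$, the bound follows. ∎

**Proof of Theorem 5.** *Correctness.* One sample has second moment at most $\|w\|^2\|\ell_s(x)\|^2\le\|w\|^2$. By Chebyshev's inequality, an average of $4^j$ samples errs by more than $\epsilon_j$ with probability at most $1/4$. Taking medians, all of the at most $nTJ$ estimates are accurate except with probability $\delta/T$.

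When all estimates are accurate, every bound is an upper bound on the true score, so all decisions are exact. Any run costs at most $nT^{2+o(1)}\log(n/\delta)$, so the failure event contributes within the claimed bound. We bound the cost on the accurate event.

*Fixed costs.* Starting an epoch requires (2) for all candidates, and a rank-$b$ update of the stored covariances. These are products with dimensions at most $n,T,b$. They cost $nT^{1+o(1)}$ per epoch, or $nT^{2+o(1)}/b$ in total.

Computing $w$ and the first two terms of (3) costs $O(nTb)$ in total. Tracking a member $x$ of $X_s$ costs $O(b)$ per round, because $k_s(x,\cdot)$ is stored. Level-0 estimates and heap construction cost $O(n\log(n/\delta))$ per round.

*Hot candidates.* Call $x\notin X_s$ *hot* in an epoch if $\widehat U_t(x)\ge v_t$ in one of its rounds. Only hot candidates become tracked. Including its estimates, a hot candidate costs $O(Tb\log(n/\delta))$ in that epoch.

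At most $T$ candidate–epoch pairs involve a first selection. Suppose instead that $x$ is hot but still unselected at the end $s'$ of the epoch. Along its reference run, let $m$ be the minimum of $v_t-(U_t(x)-\xi_x)$ over the epoch. Then

$$m-\sqrt\beta\,\big(\sigma_s(x)-\sigma_{s'}(x)\big)\le\xi_x\le m.$$

These intervals do not depend on $\xi_x$, and their lengths sum to at most $\sqrt\beta$ over all epochs. The expected number of hot pairs is therefore at most $T+n\phi\sqrt\beta$. This gives the second term of the bound.

*Other candidates.* If $x\notin X_s$ is not hot, the run agrees with its reference run throughout the epoch. It leaves level $j$ in round $t$ only if $v_t-2\epsilon_j\le\widehat U_t(x)<v_t$. Given the reference run, this has probability at most $2\phi\epsilon_j$. The next level costs $O(4^j\log(n/\delta))$. Summing over $j<J$, the expected cost per candidate and round is

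$$O\big(\phi\sqrt T\,\log(n/\delta)\ \mathbb E\|w\|\big),$$

with $w$ taken from the reference run.

Write $w=\sum_iz_ih_i$, where the $h_i$ are the rows of $R^{-1}A$. Since $R$ is lower triangular, $h_i$ is determined by $x_1,\dots,x_i$. The reference run uses the correct prior, so $z_i$ is standard normal given the offsets and $y_{1:i-1}$, which determine $x_1,\dots,x_i$. The summands are thus martingale differences, and

$$\mathbb E\|w\|^2=\mathbb E\|R^{-1}A\|_F^2\le b/\sigma_n^2 .$$

Here we used $RR^\top\succeq\sigma_n^2I$, and that $A$ has at most $b$ rows, each of norm at most 1. This gives the third term. ∎

**Proof of Theorem 6.** A candidate evaluated to zero is never evaluated again, so such evaluations number at most $n$. By (4), it remains to count futile evaluations with a positive result.

Fix $i$ and condition on the other candidates. This fixes the sets $S_t$ and the winning scores $V=v_1\ge v_2\ge\cdots$ of the run without $Z_i$. Put $d_t=v_t-U(Z_i\mid S_{t-1})$. A futile evaluation with a positive result in round $t$ implies that, for all $s\le t$, we have $0\le d_s\le V$ and $U(Z_i\mid S_{s-1})>0$.

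For $j=1,\dots,\lceil\log_2T\rceil$, let $\eta=V2^{-j}$. Split $[0,V]$ into $2^j$ intervals of length $\eta$, and group the rounds by the interval containing $v_t$. Consider such an evaluation with $\eta<d_t\le2\eta$.

* It leaves a stored score below $v_t-\eta$, so it is the last evaluation of $Z_i$ in its group.
* In the first round $s$ of that group, monotonicity of $U$ gives $0\le d_s\le d_t+\eta\le3\eta$. Together with $U(Z_i\mid S_{s-1})>0$, this has probability at most $3\phi\eta$.

Scale $j$ therefore contributes at most $2^j\cdot3\phi\eta=3\phi V$ in expectation. The remaining evaluations have $0\le d_t\le V/T$ and contribute at most $\phi V$. Since $\mathbb EV\le G$, summing over $i$ completes the proof. ∎
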